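\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\G}{{\mathcal G}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Full-Model Optimality\\
for Tunable Linear Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tunable generative prior lets the user choose the latent dimension when an
inverse problem is solved. Li and Hand recently studied the linear priors
obtained by truncating a singular value decomposition. Their main theorem says
that, in noiseless Gaussian compressed sensing, no truncation has smaller
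expected reconstruction error than the full model. We prove this theorem in a
few lines. The latent space has an orthonormal basis such that each basis
vector is either recovered exactly by the full model or reconstructed as zero
by every model, and the expected error is the sum of the errors over this
basis. The argument treats all latent dimensions at once and holds for each
measurement matrix separately. It needs no random matrix theory and no
posterior distribution.
\end{abstract}

\section{Introduction}
In compressed sensing, a signal $x^\star\in\R^n$ must be estimated from
measurements $y=Ax^\star$, where $A\in\R^{m\times n}$ typically has far fewer
rows than columns. A prior is needed to choose among the signals consistent
with $y$, and a generative model can serve as one \cite{bora}. Gunn et al.\
\cite{gunn} trained generative models whose latent dimension can be adjusted
after training. In their experiments an intermediate dimension often gives the
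best reconstruction, and they proved that this can happen for denoising with
linear models.

Li and Hand \cite{lihand} asked whether it can also happen for noiseless
compressed sensing with linear models, and their main theorem says that it
cannot. Their proof reduces to diagonal generators and then separates three
ranges of the latent dimension $k$. It uses rank-one updates of projections and
pseudoinverses for $k>m$, the Bartlett decomposition for $k\in\{m-1,m\}$, and
inverse Wishart moments together with a bound of Halko, Martinsson and Tropp
\cite{hmt} for $k\le m-2$.

The theorem can also be deduced from classical estimation theory, a route that
\cite{lihand} does not take. For a signal $x^\star\sim\mathcal N(0,C)$, the
decoder $CA^\top(ACA^\top)^{-1}y$ has the least mean squared error of all
decoders; see \cite{kay}, or Yu and Sapiro \cite[Theorem~1]{yusapiro} for the
compressed sensing formulation. Closely related are the average-case optimality
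of minimum-norm, or spline, algorithms \cite{tww}, and Wu and Xu's asymptotic
comparison of weighted minimum-norm solutions with principal component
regression \cite[Proposition~9]{wuxu}.

Our goal is a proof that needs none of these results. We compare the models on
$n$ deterministic test signals, chosen so that each comparison can be read off
from the definition of the estimator.

\subsection{Methodology}\label{sec:method}
We work in the setting of \cite{lihand}. Let $G_n=U\Sigma V^\top$ be a singular
value decomposition of an invertible $n\times n$ matrix, with
$\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ and $\sigma_1\ge\dots\ge\sigma_n>0$.
Write $u_1,\dots,u_n$ for the columns of $U$. The model of dimension $k$ is
\[
  \G_k=[\,\sigma_1u_1,\dots,\sigma_ku_k\,]\in\R^{n\times k},
  \qquad 1\le k\le n.
\]
The signal and the measurements are
\[
  x^\star=G_nz^\star,\qquad z^\star\sim\mathcal N(0,I_n),\qquad y=Ax^\star,
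\]
where $A\in\R^{m\times n}$ has i.i.d.\ $\mathcal N(0,1)$ entries and is
independent of $z^\star$. Model $k$ returns $\widehat x(k)=\G_k\widehat z(k)$,
where
\begin{equation}\label{eq:rule}
  \widehat z(k)=
  \begin{cases}
    \displaystyle\argmin_{z\in\R^k}\|z\|^2
      \quad\text{subject to}\quad A\G_kz=y, & k\ge m,\\[2ex]
    \displaystyle\argmin_{z\in\R^k}\|A\G_kz-y\|^2, & k\le m.
  \end{cases}
\end{equation}
Almost surely every $A\G_k$ has full rank, and then both cases say that
$\widehat z(k)$ is the shortest least-squares solution $(A\G_k)^\dagger y$. We
take this as the definition for all other $A$. In particular, $\widehat x(k)$
is linear in $y$. The error for a fixed matrix and the expected reconstruction
error are
\[
  R_A(k)=\E_{z^\star}\|\widehat x(k)-x^\star\|^2,
  \qquad
  E(k)=\E_A\,R_A(k)\in[0,+\infty].
\]

\subsection{Main results}
The second assertion of the following theorem is \cite[Theorem~1]{lihand}, which
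is stated there for $2\le m\le n$.

\begin{theorem}[Optimality of the full model]\label{thm:main}
Let $1\le m\le n$ and $1\le k\le n$. Then $R_A(n)\le R_A(k)$ for every
$A\in\R^{m\times n}$. Consequently,
\[
  E(n)\le E(k).
\]
\end{theorem}

The same comparison shows that the minimizer is unique.

\begin{corollary}\label{cor:strict}
For every $k<n$, we have $E(n)<E(k)$.
\end{corollary}

A footnote to \cite[Theorem~1]{lihand} adds that $E(m-1)$ and $E(m)$ are
infinite. Our proof of Theorem~\ref{thm:main} does not use this. For
completeness we include a short derivation, which recovers both
\cite[Proposition~3]{lihand} and the formula in \cite[Lemma~1]{lihand}.

\begin{proposition}\label{prop:boundary}
Let $1\le k\le m$ and $k<n$, and put $\tau_k=\sum_{i>k}\sigma_i^2$. Then
\[
  E(k)=
  \begin{cases}
    \bigl(1+\frac{k}{m-k-1}\bigr)\tau_k, & k\le m-2,\\[1ex]
    +\infty, & k\in\{m-1,m\}.
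  \end{cases}
\]
\end{proposition}

The condition $k<n$ excludes only $k=m=n$, where recovery is almost surely
exact.

\subsection{Validation on an example}
The proof can be seen in a small example. Take $n=3$, $m=2$, $U=V=I$, and
\[
  G_3=\diag(3,2,1),\qquad
  A=\begin{pmatrix}2&6&12\\4&3&-12\end{pmatrix}.
\]
The vectors $v_1=\frac13(1,2,2)$, $v_2=\frac13(2,1,-2)$ and
$v_3=\frac13(2,-2,1)$ are orthonormal, and $v_3$ spans the kernel of $AG_3$.
The table gives the squared error of each model on the signals $G_3v_i$.
\[
\begin{array}{c|ccc|c}
      & v_1     & v_2     & v_3  & \text{sum}=R_A(k)\\ \hline
  k=1 & 644/225 & 776/225 & 53/9 & 61/5\\
  k=2 & 212/9   & 212/9   & 53/9 & 53\\
  k=3 & 0       & 0       & 53/9 & 53/9
\end{array}
\]
The sums are not monotone in $k$, but on each $v_i$ the full model is either
exact or tied with the others.

\subsection{Discussion}
The shortest alternative we know is the classical route described above.
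Written out in full, it has three steps: compute the conditional mean of a
Gaussian vector given linear measurements, check that it equals the solution of
\eqref{eq:rule} for $k=n$, and show that conditional means minimize squared
error. If only linear decoders are compared, one instead verifies the normal
equations and expands the square. Our proof never computes the optimal decoder
or any conditional distribution. Unlike the Bayesian argument, it compares the
full model only with linear decoders, which is all that the theorem requires.

We claim no novelty for the optimality of the minimum-norm decoder. Splitting a
space into the kernel of the measurements and its orthogonal complement is also
standard in optimal recovery \cite{tww}. Our argument can be viewed as the
orthogonality principle of linear estimation \cite{kay}, written in a basis in
which it becomes a term-by-term comparison. The contribution is the resulting
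proof of the theorem of \cite{lihand}.

The proof also shows which hypotheses matter. It uses the distribution of
$z^\star$ only through $\E\,z^\star z^{\star\top}=I$. It uses neither the
distribution of $A$ nor the ordering of the singular values. Thus a structured
sensing operator, one of the mechanisms proposed in \cite{lihand}, cannot by
itself make truncation useful. Neither can white measurement noise, provided the
estimator is matched to the noise level (Appendix~\ref{sec:noise}).

We neither use nor prove the separate assertion \cite[Theorem~2]{lihand} that
$E(k)$ is monotone for $k>m$. Bypassing it also avoids a gap in the original
argument. The proof of that assertion relies on \cite[Lemma~7]{lihand},
according to which appending a column to a matrix $M$ of full row rank does not
increase the existing diagonal entries of $M^\dagger(M^\dagger)^\top$. However,
appending $(3,1)^\top$ to $M=\diag(3,1)$ changes the first row of $M^\dagger$
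from $(1/3,0)$ to $(2/9,-1/3)$, so the first diagonal entry rises from $9/81$
to $13/81$.

\subsection{Organization of the paper}
Section~\ref{sec:main} contains the entire proof of Theorem~\ref{thm:main}.
Sections~\ref{sec:strict} and~\ref{sec:boundary} prove the two supplements,
Corollary~\ref{cor:strict} and Proposition~\ref{prop:boundary}.
Appendix~\ref{sec:noise} treats noisy measurements.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $M^\dagger$ for the
Moore--Penrose pseudoinverse. We set $w=V^\top z^\star$, so that
$x^\star=\G_nw$ and $w\sim\mathcal N(0,I_n)$ is independent of $A$.

\section{Proof of the main theorem}

\subsection{Proof of Main Result}\label{sec:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $A$. The error $x^\star-\widehat x(k)$ is a linear function of $w$; call it
$D_kw$. Let $N=\ker(A\G_n)$, and choose an orthonormal basis $v_1,\dots,v_n$ of
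$\R^n$ in which each vector lies in $N$ or in $N^\perp$. The coordinates of $w$
in this basis are centered and uncorrelated, with variance one. Hence
\begin{equation}\label{eq:sum}
  R_A(k)=\E\Bigl\|\sum_{i=1}^n\langle w,v_i\rangle D_kv_i\Bigr\|^2
        =\sum_{i=1}^n\|D_kv_i\|^2 .
\end{equation}
Now apply the rule \eqref{eq:rule} to the signal $\G_nv_i$.
\begin{itemize}
\item If $v_i\in N$, then $y=0$ and every model returns $0$. Thus
  $D_nv_i=D_kv_i$.
\item If $v_i\in N^\perp$, then the solutions of $A\G_nz=y$ form the set
  $v_i+N$, whose shortest element is $v_i$. The full model is therefore exact,
  and $D_nv_i=0$.
\end{itemize}
So every term of \eqref{eq:sum} is smallest at $k=n$, and $R_A(n)\le R_A(k)$.
Averaging over $A$ gives $E(n)\le E(k)$ in $[0,+\infty]$.
\end{proof}

\subsection{Strict inequality}\label{sec:strict}
\begin{proof}[Proof of Corollary~\ref{cor:strict}]
The two cases above give
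\[
  R_A(n)=\sum_{v_i\in N}\|\G_nv_i\|^2\le\sum_{i=1}^n\sigma_i^2,
  \qquad
  R_A(k)-R_A(n)=\sum_{v_i\in N^\perp}\|D_kv_i\|^2 .
\]
Hence $E(n)$ is finite, and it suffices to find, for almost every $A$, a vector
$v\in N^\perp$ with $D_kv\ne0$. Let $a^\top$ be the first row of $A$. Then
$v=\G_n^\top a$ lies in the row space of $A\G_n$, which is $N^\perp$. Almost
surely, $\langle u_n,\G_nv\rangle=\sigma_n^2\langle u_n,a\rangle\ne0$. Every
output of model $k<n$ is orthogonal to $u_n$, so $D_kv\ne0$.
\end{proof}

\subsection{Divergence at the measurement threshold}\label{sec:boundary}
The following calculation is the standard way to isolate one coefficient of a
least-squares fit. The resulting risk formula is classical in regression with a
Gaussian design; compare \cite{bf}.

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
The vectors $b_i=Au_i$ are i.i.d.\ $\mathcal N(0,I_m)$ and independent of $w$.
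Write $x^\star-\widehat x(k)=\sum_{i=1}^n c_iu_i$. For $i>k$ we have
$c_i=\sigma_iw_i$, so these coordinates contribute $\tau_k$ to $E(k)$.

Fix $j\le k$, and let $q$ be the projection of $b_j$ onto the orthogonal
complement of $\{b_i:i\le k,\ i\ne j\}$. This complement is independent of $b_j$
and almost surely has dimension $\nu=m-k+1\ge1$, so $\|q\|^2\sim\chi^2_\nu$.
The least-squares residual $y-A\widehat x(k)=\sum_ic_ib_i$ is orthogonal to
$b_1,\dots,b_k$, and hence to $q$. Therefore
\[
  c_j\|q\|^2=-\sum_{i>k}\sigma_iw_i\langle q,b_i\rangle .
\]
Given $b_1,\dots,b_k$, the summands are independent and centered, with
variances $\sigma_i^2\|q\|^2$. Thus $\E\,c_j^2=\tau_k\,\E\|q\|^{-2}$, and summing
over $j\le k$ yields
\[
  E(k)=\bigl(1+k\,\E[1/\chi^2_\nu]\bigr)\tau_k .
\]
The $\chi^2_\nu$ density is proportional to $t^{\nu/2-1}e^{-t/2}$, so
$\E[1/\chi^2_\nu]$ equals $1/(\nu-2)$ for $\nu\ge3$ and is infinite for
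$\nu\in\{1,2\}$. Since $\tau_k>0$, the proposition follows.
\end{proof}

\appendix
\section{MAP reconstruction from noisy measurements}\label{sec:noise}
Fix $A$, and suppose that $y=Ax^\star+\gamma\xi$, where $\gamma>0$ and
$\xi\sim\mathcal N(0,I_m)$ is independent of $w$. The maximum a posteriori (MAP)
estimate under model $k$ is $\widehat x(k)=\G_k\widehat z(k)$, where
\[
  \widehat z(k)=\argmin_{z\in\R^k}\ \|y-A\G_kz\|^2+\gamma^2\|z\|^2 .
\]
This estimate is linear in $y$, so its error is linear in the standard Gaussian
vector $(w,\xi)\in\R^{n+m}$. Put $B=[\,A\G_n,\ \gamma I_m\,]$, so that
$y=B(w,\xi)$. The substitution $e=(y-A\G_nz)/\gamma$ shows that $\widehat z(n)$
is the first block of the shortest solution of $B(z,e)=y$. The proof in
Section~\ref{sec:main} therefore applies in $\R^{n+m}$ with $N=\ker B$: every
model returns $0$ on $N$, and the full model is exact on $N^\perp$. Hence $k=n$
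again minimizes the mean squared error.

This is consistent with the benefit of truncation that Gunn et al.\ \cite{gunn}
prove for maximum likelihood denoising, since that estimator omits the penalty
$\gamma^2\|z\|^2$.

\begin{thebibliography}{9}

\bibitem{bora}
A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis.
Compressed sensing using generative models.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem{bf}
L.~Breiman and D.~Freedman.
How many variables should be entered in a regression equation?
\emph{Journal of the American Statistical Association}, 78:131--136, 1983.

\bibitem{gunn}
S.~Gunn, J.~Cocola, O.~De~Candido, V.~Chatziafratis, and P.~Hand.
Tunable latent generative priors for compressed sensing and inverse problems.
arXiv:2603.07357, 2026.

\bibitem{hmt}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
Finding structure with randomness: Probabilistic algorithms for constructing
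approximate matrix decompositions.
\emph{SIAM Review}, 53(2):217--288, 2011.

\bibitem{kay}
S.~M. Kay.
\emph{Fundamentals of Statistical Signal Processing: Estimation Theory}.
Prentice Hall, 1993.

\bibitem{lihand}
Z.~Li and P.~Hand.
Full-model optimality for tunable linear generative priors in compressed
sensing.
arXiv:2609.02790, 2026.

\bibitem{tww}
J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski.
Average case optimality for linear problems.
\emph{Theoretical Computer Science}, 29(1--2):1--25, 1984.

\bibitem{wuxu}
D.~Wu and J.~Xu.
On the optimal weighted $\ell_2$ regularization in overparameterized linear
regression.
arXiv:2006.05800, 2020.

\bibitem{yusapiro}
G.~Yu and G.~Sapiro.
Statistical compressed sensing of Gaussian mixture models.
arXiv:1101.5785, 2011.

\end{thebibliography}
\end{document}
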